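\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\sc\LARGE Detecting a Vector with Few Sign Changes}

\bigskip\noindent
A vector $\bx\in\R^n$ is observed in standard normal noise through $m$ linear measurements of norm at most 1, and we want to test whether $\bx=0$. When the entries of $\bx$ are non-negative, one fixed measurement vector detects as soon as $\theta^2=(m/n)|\bx|^2$ is large, where $|\bx|$ is the $\ell_1$ norm. We study how much of this survives when $\bx$ is only known to change sign at most $k$ times. With random or adaptive measurements, the minimax threshold for $\theta^2$ is of order $k\log^2(en/k)$. Our main result concerns fixed designs, which are neither random nor adaptive. With one sign change, and for any $\eps>0$, every test based on every fixed design is asymptotically powerless when $\theta^2\le(\log n)^{3-\eps}$. The exponent is sharp, since some fixed design succeeds when $\theta^2$ and $m$ exceed a constant times $\log^3 n$.
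\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We want to decide whether an unknown vector $\bx\in\R^n$ is zero, given the measurements
\begin{equation}\label{model}
y_i=\ip{\ba_i}{\bx}+z_i,\qquad i=1,\dots,m,
\end{equation}
where $\|\ba_i\|\le1$ and the $z_i$ are independent standard normal. Arias-Castro \cite{AC} showed that the answer depends on what is known about the signs of $\bx$. If they are all the same, the relevant quantity is $\sqrt{m/n}\,|\bx|$, and the constant measurement vector is rate-optimal. If they are arbitrary, it is $\sqrt{m/n}\,\|\bx\|$, which can be $\sqrt n$ times smaller. In the second case his guarantee is an average over a random design, and he asks what can be done without this averaging.

We examine what lies between the two cases. Think of an event that lowers the signal on one side of an unknown location and raises it on the other, by arbitrary amounts. The constant vector may miss it completely, while the guarantee for general vectors may waste a factor of order $n$ in the number of measurements. We show that the minimax threshold for $(m/n)|\bx|^2$ is as follows.
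\begin{center}
\begin{tabular}{l|cc}
 & random or adaptive design & fixed design\\ \hline
no sign change \cite{AC} & $1$ & $1$\\
at most one sign change & $\log^2 n$ & $(\log n)^{3+o(1)}$
\end{tabular}
\end{center}
The first column is up to constants, and extends to $k$ sign changes. The upper bound in the last entry requires $m\ge C\log^3n$, unless only the total energy of the measurements is constrained. Thus a single unknown location already makes it impossible to remove the averaging at no cost, and we find the power of $\log n$ that this costs.

\subsection{Related work}

Lower bounds for detection that hold for all adaptive schemes are given in \cite{AC,Castro}. They cannot distinguish fixed designs from random ones. The detection boundaries in \cite{ACP,ITV} are for designs that are Gaussian or have low coherence, and \cite{ZPC} optimizes the worst-case signal-to-noise ratio of a design for sparse vectors. Lower bounds over all fixed designs are known for estimation \cite{CD,Verzelen}. Shared randomness is also known to help in distributed detection \cite{ACT}. We are not aware of earlier detection bounds under a constraint on sign changes.

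The sign patterns with one change are the rows of the greater-than matrix. The Hilbert matrix, which defines our prior in Section~\ref{sec:random}, was used by Srinivasan and Yehudayoff \cite{SY}, following Kwapie\'n and Pe\l czy\'nski \cite{KP}, to compute the discrepancy of that matrix. Our dyadic designs are close to the tree mechanism for private prefix sums \cite{DNPR}. A factor $\log^{3/2}n$ also appears there, and a nearly matching lower bound for factorizations of the prefix-sum matrix was obtained recently in \cite{LMW}. Our situation differs in two ways. The design only has to reproduce the signs of the matrix, and the test is arbitrary, so it need not be a maximum of linear statistics.

The main proof adapts three known devices: removing influential directions, as in the regularity lemma of \cite{DSTW}; putting a point set in a good position, as in Forster's work on sign rank \cite{Forster}; and Burkholder's method for square function inequalities \cite{Burkholder}.

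\subsection{Notation and terminology}

For a vector, $|\cdot|$ and $\|\cdot\|$ are the $\ell_1$ and Euclidean norms. For a matrix or tensor, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. For $1\le k\le n$, let $\cX_k(\nu)$ be the set of vectors with $|\bx|\ge\nu$ whose nonzero entries, read in order, change sign at most $k$ times. Throughout,
\[
\theta=\sqrt{m/n}\;\nu .
\]
The risk of a test $T$ against a set $\cX$ is $\Prob_0(T=1)+\sup_{\bx\in\cX}\Prob_\bx(T=0)$, where the probabilities include any randomness in the design. A design is \emph{adaptive} if $\ba_i$ may depend on the past and on a random seed. It is \emph{fixed} if the matrix $\bA$ with rows $\ba_i$ is deterministic. We write $\#A$ for the size of a finite set, $\E_A$ and $\Prob_A$ for the uniform distribution on it, and $\Pi_E$ for the orthogonal projection onto $E$.

\subsection{Content}

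Section~\ref{sec:random} treats random and adaptive designs, and is short. Section~\ref{sec:fixed} treats fixed designs and contains the main result, Theorem~\ref{thm:fixed}. Section~\ref{sec:discussion} discusses the energy constraint and what remains open.

\section{Random and adaptive designs}\label{sec:random}

A sign pattern with few changes has few Haar coefficients, which suggests giving the same energy to each dyadic scale. Let $n'$ be the least power of 2 with $n'\ge n$, and pad $\bx$ with zeros. Let $B$ be the power of 2 in $(n'/2k,\,n'/k]$, and put $\Lambda=1+\log_2B=O(\log(en/k))$. Let $(\psi_\alpha)$ consist of the $\pm1$-valued Haar functions of the dyadic intervals of lengths $2,\dots,B$, together with the indicators of the dyadic intervals of length $B$. This is an orthogonal basis of $\R^{n'}$, and each coordinate lies in exactly $\Lambda$ supports. Hence
\begin{equation}\label{haar}
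\ba=(n'\Lambda)^{-1/2}\sum_\alpha\epsilon_\alpha\psi_\alpha,\qquad \epsilon_\alpha\in[-1,1],
\end{equation}
has norm at most 1. If $\sigma\in\{\pm1\}^{n'}$ has at most $k$ sign changes, then
\begin{equation}\label{coef}
\sigma=\sum_\alpha c_\alpha\psi_\alpha\quad\text{with}\quad\|c\|^2\le2k\Lambda,
\end{equation}
because $|c_\alpha|\le1$ and at most $k\log_2B+2k$ coefficients are nonzero.

\begin{prp}\label{prp:random}
Draw one vector \eqref{haar} with the $\epsilon_\alpha$ independent and uniform on $[-1,1]$, and measure with it $m$ times. The test that rejects when $|\sum_iy_i|>\tau\sqrt m$ has risk against $\cX_k(\nu)$ at most
\[
2e^{-\tau^2/2}+C\tau\sqrt k\,\log(en/k)/\theta,
\]
where $C$ is an absolute constant.
\end{prp}

\begin{proof}
The first term bounds the false alarm rate. For $\bx\in\cX_k(\nu)$, choose $\sigma$ as in \eqref{coef} with $\ip\sigma\bx=|\bx|$. By Cauchy--Schwarz, $\sum_\alpha\ip{\psi_\alpha}\bx^2\ge\nu^2/(2k\Lambda)$. So $\sqrt m\ip\ba\bx$ has variance at least $\theta^2/(12k\Lambda^2)$. It has a log-concave density, and such a density is bounded by the inverse of the standard deviation \cite[Lemma 5.5]{LV}. Adding independent noise preserves this bound, which gives the second term.
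\end{proof}

No adaptive scheme improves on this by more than a constant.

\begin{thm}\label{thm:adaptive}
Any test based on $m$ measurements \eqref{model}, possibly adaptive, has risk against $\cX_k(\nu)$ at least
\[
1-\frac{3\pi\,\theta}{\sqrt k\,\log(en/k)}.
\]
\end{thm}

\begin{proof}
We follow the argument of \cite{AC} with a different prior. For a prior on the alternatives, let $\bar\Prob$ be the mixture of the $\Prob_\bx$ and let $\bC=\E\,\bx\bx^T$. By convexity and the chain rule, the Kullback--Leibler divergence satisfies
\[
K(\Prob_0,\bar\Prob)\le\tfrac12\sum_i\E_0\,\ba_i^T\bC\ba_i\le\tfrac m2\|\bC\|_\op .
\]
By Pinsker's inequality the risk is at least $1-\frac12\sqrt{m\|\bC\|_\op}$.

Take $k'=\lceil k/2\rceil$ disjoint intervals of length $\ell=\lfloor n/k'\rfloor$. In each one, independently, draw a sign and a uniform $t\in\{1,\dots,\ell\}$, and let the entries be
\[
\pm\frac{\nu}{k'\log(\ell+1)}\cdot\frac1{j-t-1/2},\qquad j=1,\dots,\ell.
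\]
The other entries are zero. There are at most $2k'-1\le k$ sign changes. Also $|\bx|\ge\nu$, since $\sum_j|j-t-1/2|^{-1}\ge\log(\ell+1)$. The matrix $\bC$ is block diagonal, and the Hilbert matrix $(1/(j-t-1/2))$ has operator norm at most $\pi$ \cite[Claim 2]{SY}. Therefore
\[
\|\bC\|_\op\le\frac{\pi^2\nu^2}{k'^2\ell\log^2(\ell+1)}\le\frac{36\pi^2\nu^2}{nk\log^2(en/k)},
\]
where we used $k'^2\ell\ge nk/4$ and $\ell+1\ge\max(2,n/k)$.
\end{proof}

In the minimax sense, the two results say the following.
\begin{quote}
\it With random or adaptive measurements, a vector with at most $k$ sign changes can be detected if $(m/n)|\bx|^2\gg k\log^2(en/k)$, and cannot if $(m/n)|\bx|^2\ll k\log^2(en/k)$.
\end{quote}

\section{Fixed designs}\label{sec:fixed}

A fixed design has to serve all sign patterns at once. The obvious remedy is to scan over them.

\begin{prp}\label{prp:fixed}
There is an absolute constant $C$ such that, if $m$ and $\theta^2$ are both at least $Ck^2\log^3(en/k)$, then some fixed design and some test have risk at most $2/n$ against $\cX_k(\nu)$.
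\end{prp}

\begin{proof}
Draw $\ba_1,\dots,\ba_m$ as in \eqref{haar} with independent Rademacher coefficients $\epsilon^i_\alpha$. For a pattern $\sigma$ with coefficients $c$, define $\bw_\sigma\in\R^m$ by $w_i=\sum_\alpha\epsilon_\alpha^ic_\alpha$. The variable $\sqrt{n'\Lambda}\,w_ia_{ij}$ has mean $\sigma_j$. It is a product of two sub-Gaussian variables, so it has sub-exponential norm $O(\sqrt k\Lambda)$. There are at most $2(en/k)^k$ patterns, and $n\le(en/k)^k$. By Bernstein's inequality and a union bound, there is a realization for which
\[
\sigma_j\sum_iw_ia_{ij}\ge\frac m{2\sqrt{n'\Lambda}}\quad\text{and}\quad\|\bw_\sigma\|^2\le4mk\Lambda\qquad\text{for all $\sigma$ and $j$}.
\]
Fix it, and reject when $\max_\sigma\ip{\bw_\sigma}\by/\|\bw_\sigma\|>\tau:=2\sqrt{k\log(en/k)}$. For a pattern that agrees with $\bx$, the statistic has unit variance and mean at least $\theta/(6\sqrt k\Lambda)\ge2\tau$. Both error probabilities are thus at most $1/n$.
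\end{proof}

For $k=1$ this loses a factor $\log n$ compared with Proposition~\ref{prp:random}. One could hope to recover part of it by a better design or a better test, since a chi-squared test in dimension $d$ pays only $\sqrt d$ where a scan pays $d$. Our main result is that no power of $\log n$ can be recovered.

\begin{thm}\label{thm:fixed}
For all $\eps,\delta>0$ there is $n_0$ such that the following holds for $n\ge n_0$ and every $m$. If $\theta^2\le(\log n)^{3-\eps}$, then any test based on any fixed design with $\sum_i\|\ba_i\|^2\le m$ has risk at least $1-\delta$ against $\cX_1(\nu)$.
\end{thm}

The proof does not construct a prior. Given a test, we move the mean of the data in small steps. We show that the test notices nothing if the steps avoid certain subspaces, revealed along the way. We then show that, despite these restrictions, the steps can reach a point that any test detecting $\cX_1(\nu)$ would have to notice.

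\subsection{A game}

Let $q$ be a large integer and $\omega=\exp(\sqrt{\log q})$. Then $\omega$ exceeds every power of $\log q$ and is below every positive power of $q$, while $e^{-\omega}$ is below every power of $1/q$. Constants below, including those in $O(\cdot)$, may depend on the fixed parameters $S,s,a,\delta$, but not on the dimension of any ambient space. We always take $q$ large in terms of these parameters.

Put $r_0=1$, $r_s=q^{s+4}$ for $s\ge1$, and $D_s=q^{2s+5}$ for $s\ge0$, so that
\begin{equation}\label{scales}
D_s=q^{-5}r_{s+1}^2\ge r_{s+1}\quad(s\ge0),\qquad D_s=q^{-3}r_s^2\quad(s\ge1).
\end{equation}
A \emph{game of level $s$} in a Euclidean space $H$, against an opponent of \emph{strength $a$}, goes as follows. The opponent chooses a subspace $H'\subset H$ of codimension at most $\omega^aD_s$. If $s=0$, the player then chooses a vector in $H'$, called a \emph{move}. If $s\ge1$, they play $r_s/r_{s-1}$ successive games of level $s-1$ in $H'$. Both sides see the whole past. There are $r_s$ moves in all.

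\begin{lem}\label{lem:opp}
Let $S\ge1$, let $\phi:H\to[0,1]$ be measurable, and put $F(z)=\E\,\phi(z+g)$ with $g$ standard normal in $H$. In the game of level $S$ there is an opponent of strength $2$ such that, whenever all moves have norm at most $q^{-5/2}$, their sum $z$ satisfies $|F(z)-F(0)|\le2(S+1)/q$.
\end{lem}

\begin{proof}
Parseval's identity for the Hermite expansion of $\phi(z+\cdot)$ gives $\|\nabla^jF(z)\|_\HS^2\le j!$. Let $p=\lceil\omega\rceil$ and $\alpha=1/(e\sqrt{p+1})$, so that $\alpha^j\|\nabla^jF\|_\HS\le e^{-j}$ for $j\le p+1$. Consider the map $\Phi(z)=(\alpha^j\nabla^jF(z))_{0\le j\le p}$, with values in the orthogonal sum of the tensor spaces. The components of its derivative $\Phi'$ are $\alpha^{-1}\alpha^{j+1}\nabla^{j+1}F$. Hence
\begin{equation}\label{jet}
\|\Phi'(z)\|_\HS\le\alpha^{-1},\qquad
\|\Phi'(z)-\Phi'(z')\|_\HS\le\alpha^{-1}\big(\|\Phi(z)-\Phi(z')\|+e^{-p}\big).
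\end{equation}

Let $\sigma=q^{-5/2}$, $\lambda=1/(\sigma r_{S+1})$ and $\lambda_s=(S+1-s)\lambda$. Suppose a game of level $s$ starts in a space $V$, and let $z$ be the sum of all earlier moves. The opponent removes the right singular vectors of $\Phi'(z)|_V$ whose singular values exceed $\lambda_s$. On the subspace that is left, $\Phi'(z)$ has operator norm at most $\lambda_s$.

Consider a move $c$ made at $z$, and let $\Delta=\max_{0\le\tau\le1}\|\Phi(z+\tau c)-\Phi(z)\|$. By \eqref{jet}, $\Delta\le\sigma\lambda_0+\sigma\alpha^{-1}(\Delta+e^{-p})$, so $\Delta\le2\sigma\lambda_0$. In total, $\Phi$ and hence $F$ change by at most $2r_S\sigma\lambda_0=2(S+1)/q$.

It remains to count the directions removed. At level $S$ there are at most $(\alpha\lambda)^{-2}=\alpha^{-2}D_S$. At level $s<S$, let $z'$ be the point where the enclosing game of level $s+1$ began. Since $\|\Phi'(z')|_V\|_\op\le\lambda_s-\lambda$, their number is at most
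\[
\lambda^{-2}\|\Phi'(z)-\Phi'(z')\|_\HS^2\le(\alpha\lambda)^{-2}(2r_{s+1}\sigma\lambda_0+e^{-p})^2=O(\alpha^{-2}D_s).
\]
As $\alpha^{-2}=O(\omega)$, the opponent has strength 2.
\end{proof}

We turn to the player. A \emph{configuration} in $H$, indexed by a finite ordered set $I$, consists of vectors $u_j,v_t\in H$ and numbers $\beta_t$ such that the matrix $M_{tj}=\ip{v_t}{u_j}-\beta_t$ satisfies
\[
M_{tj}\ge0\quad\text{for }j>t,\qquad M_{tj}\le0\quad\text{for }j<t.
\]
Its \emph{diameter} is $\max_{i,j}\|u_i-u_j\|$. For $A\subset I$, let $\av(A)$ be the average of $|M_{tj}|$ over $A\times A$. For $\rho,\mu>0$, the configuration has \emph{type} $(\rho,\mu,a)$ if its diameter is at most $\rho$ and
\[
\rho\|v_t\|\le q^a\mu,\qquad|M_{tj}|\le q^a\mu,\qquad\av(A)\ge\mu\ \text{ whenever }\#A\ge e^q.
\]

\begin{lem}\label{lem:player}
For all integers $s\ge0$ and $a\ge1$ there is $C=C(s,a)\ge1$ with the following property. Take a configuration of type $(\rho,\mu,a)$ in $H$ with $\log\#I\ge\omega^Cq^5r_s$. In the game of level $s$ in $H$, against any opponent of strength $a$, the player can make moves of norm at most $\omega^C\rho/\sqrt{r_s}$ whose sum $z$ satisfies
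\[
\max_t\,\ip{v_t}z\ge\tfrac12\,8^{-s}r_s\mu .
\]
\end{lem}

Before proving this, we derive the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Choose $S\ge1$ with $3(S+2)/(S+10)>3-\eps$, and let $q=\lfloor(\log n)^{1/(S+10)}\rfloor$. Increasing $\nu$ only shrinks the alternative, so for large $n$ we may assume that $\theta^2=q^{3(S+2)}$.

Suppose some test has risk below $1-\delta$. The data are $\by\sim\mathcal N(\bA\bx,\Id)$. By the complete class theorem of Birnbaum \cite{Birnbaum,MT}, any test of a zero normal mean can be replaced by one with a convex acceptance region, no larger size, and no smaller power at any nonzero mean. Let $F(z)$ be the rejection probability of the latter test at mean $z$. By Pr\'ekopa's theorem \cite{Prekopa}, $1-F$ is log-concave, so
\[
\mathcal K=\{z:F(z)\le F(0)+\delta/2\}
\]
is convex. It contains the ball of radius $\delta/2$ about the origin, since $\|\nabla F\|\le1$.

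For each $t$, the vectors $\bA\bx$ with $|\bx|=\nu$, $x_j\le0$ for $j\le t$, and $x_j\ge0$ for $j>t$ form a compact convex set disjoint from $\mathcal K$. By separation there is $v_t$ such that $\ip{v_t}\cdot\ge1$ on this set and $\ip{v_t}\cdot\le1$ on $\mathcal K$. In particular $\|v_t\|\le2/\delta$.

Let $u_j$ be $\sqrt{n/m}$ times the $j$th column of $\bA$, and let $I=\{j:\|u_j\|^2\le2\}$. Then $\#I\ge n/2$. Taking $\bx$ with one nonzero entry shows that $\ip{v_t}{u_j}\ge1/\theta$ for $j>t$, and $\ip{v_t}{u_j}\le-1/\theta$ for $j\le t$. With $\beta_t=0$, we have a configuration on $I$ of type $(3,1/\theta,2S+4)$. It is large enough for Lemma~\ref{lem:player} at level $S$, as $q^5r_S=q^{S+9}$.

Multiply the moves of that lemma by $q^{-5/2}\sqrt{r_S}/(3\omega^C)$ and play them against the opponent of Lemma~\ref{lem:opp}. Their sum $z$ lies in $\mathcal K$, so $\ip{v_t}z\le1$ for all $t$. On the other hand,
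\[
\max_t\,\ip{v_t}z\ge\frac{q^{-5/2}r_S^{3/2}}{6\cdot8^S\omega^C\theta}=\frac{\sqrt q}{6\cdot8^S\omega^C},
\]
which exceeds 1 for large $n$. This is a contradiction.
\end{proof}

\subsection{Eliminating a subspace}

In a game with $r$ moves, the opponent may forbid almost $r^2$ directions. The index set is only of size about $e^r$, so the pigeonhole principle cannot make that many coordinates constant. Instead we cancel them by regression on other points. The difficulty is that we control $M$ only in $L^1$, so the regression weights must have light tails.

The \emph{cost} of a nonempty subset $B$ of $A$ is $\log(\#A/\#B)$. Given points $w_j$ in the unit ball of $\R^d$, let $\bar w_A$ be their mean over $A$, and let $\Sigma_A$ be their covariance matrix over $A$ plus $e^{-\omega}\Id$. For $B\subset Q$, put
\[
X_B=\Sigma_Q^{-1/2}\Sigma_B\Sigma_Q^{-1/2},\qquad
\Delta_Q(B)=\tr X_B-d-\log\det X_B+\|\Sigma_Q^{-1/2}(\bar w_B-\bar w_Q)\|^2\ge0 .
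\]
We call $Q$ a \emph{$\kappa$-core} if $\Delta_Q(B)\le\kappa\log(e\,\#Q/\#B)$ for all nonempty $B\subset Q$.

\begin{lem}\label{lem:core}
For $\kappa>0$, every set has a subset of cost at most $2\omega d/\kappa$ that is a $\kappa$-core. If $Q$ is an $r$-core and $\Pi$ is an orthogonal projection of rank at most $r$, then
\[
\Prob_Q\big(\|\Pi\,\Sigma_Q^{-1/2}(w_j-\bar w_Q)\|^2>2r(2+y)\big)\le e^{-y},\qquad y\ge0.
\]
\end{lem}

\begin{proof}
Let the subset $Q$ maximize $\kappa\log\#Q-\log\det\Sigma_Q$. The bound on the cost holds because $e^{-\omega}\Id\preceq\Sigma_A\preceq2\Id$ for all $A$. Split $Q$ into nonempty sets $B$ and $B'$, with proportions $p$ and $p'$. By the law of total variance, and then by maximality,
\[
p\Delta_Q(B)+p'\Delta_Q(B')=-p\log\det X_B-p'\log\det X_{B'}\le\kappa\Big(p\log\frac1p+p'\log\frac1{p'}\Big)\le\kappa p\log\frac ep .
\]
So $Q$ is a $\kappa$-core.

For the second claim, apply $x\le2(x-1-\log x)+2$ to the $r$ largest eigenvalues of $X_B$ (to all of them if $d<r$). This gives
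\[
\E_B\|\Pi\,\Sigma_Q^{-1/2}(w_j-\bar w_Q)\|^2\le2r+2\Delta_Q(B)\le2r\big(2+\log(\#Q/\#B)\big).
\]
Take for $B$ the event in the statement.
\end{proof}

The next lemma shrinks the forbidden subspace by a factor $\omega$. In exchange it adds new coordinates, without changing $M$.

\begin{lem}\label{lem:stage}
Let $r=r_s$ with $s\ge1$, and let $b\ge r+2$. Take a configuration in $H$, indexed by $J$, of diameter at most $\rho$, and a subspace $E$ of dimension $1\le d\le r^2/(2\omega)$. Suppose that every subset of $J$ of cost at most $40\omega^2b$ has in turn a subset of cost at most $b$ on which $\av\le\mu'$.

Then there are sets $J'\subset A\subset J$, with $J'$ of cost at most $41\omega^2b$ in $J$, a subspace $E'\subset E$ of dimension at most $d/\omega$, vectors $\zeta_j\in\R^d$ for $j\in A$, and a configuration $(u',v',\beta')$ in $(E^\perp\oplus E')\oplus\R^d$ indexed by $J'$, with the following properties.
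\begin{enumerate}
\item[(i)] The new configuration has the same entries $M_{tj}$, and diameter at most $37\rho$.
\item[(ii)] For $t\in J'$ we have $\E_{j\in A}|M_{tj}|\le16\mu'$ and $v_t'=(\Pi_{E^\perp\oplus E'}v_t,\ \hat v_t)$, where
\[
\hat v_t=\frac{\sqrt d}\rho\,\E_{j\in A}[M_{tj}\zeta_j]+e_t,\qquad\|e_t\|\le\sqrt d\,e^{-\omega/2}\|v_t\|.
\]
\item[(iii)] $\E_A\zeta\zeta^T\preceq\Id$, and $\Prob_A(\|\Pi\zeta\|^2>2r(2+y))\le e^{-y}$ for all $y\ge0$ and all orthogonal projections $\Pi$ of rank at most $r$.
\end{enumerate}
\end{lem}

\begin{proof}
Identify $E$ with $\R^d$. After translating the $u_j$ and adjusting the $\beta_t$, we may assume that $\|u_j\|\le\rho$. Put $w_j=\Pi_Eu_j/\rho$.

\emph{The sets.} By Lemma~\ref{lem:core} with $\kappa=d/(20\omega b)$, there is a $\kappa$-core $Q\subset J$ of cost at most $40\omega^2b$. Take $A_0\subset Q$ of cost at most $b$ with $\av(A_0)\le\mu'$. Remove $r$-cores $A_1,A_2,\dots$ from $A_0$ one at a time, each of cost at most $2\omega d/r\le r$ in what remains, until their union $A$ is at least half of $A_0$. Then $\av(A)\le4\mu'$. Each of $A,A_1,A_2,\dots$ has cost at most $2b-1$ in $Q$, and so has $\Delta_Q$ at most $d':=d/(10\omega)$.

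\emph{The weights.} Let $p_i=\#A_i/\#A$ and $X_i=X_{A_i}$, computed relative to $Q$. The matrix $O_i=X_i^{-1/2}\Sigma_Q^{-1/2}\Sigma_{A_i}^{1/2}$ is orthogonal. Define
\[
\zeta_j=O_i\Sigma_{A_i}^{-1/2}(w_j-\bar w_{A_i}),\qquad j\in A_i .
\]
Then $\E_A\zeta=0$, and (iii) follows from Lemma~\ref{lem:core} applied to each $A_i$. Moreover
\[
\E_A[w\zeta^T]=\Sigma_Q^{1/2}Y-\Gamma,\qquad Y=\sum_ip_iX_i^{1/2},\qquad\Gamma=e^{-\omega}\sum_ip_i\Sigma_{A_i}^{-1/2}O_i^T,
\]
and $\|\Gamma\|_\op\le e^{-\omega/2}$. Define a map from $\R^d$ to $H$ by $R=\E_A[u\zeta^T]+\rho\Gamma$. Then $\Pi_ER=\rho\Sigma_Q^{1/2}Y$. Since $\E_A\zeta\zeta^T\preceq\Id$, Bessel's inequality gives $\|R\|_\HS\le2\rho$.

\emph{The regression.} The inequality $(\sqrt x-1)^2\le x-1-\log x$ gives $\|X_i^{1/2}-\Id\|_\HS^2\le d'$, and hence $\|Y-\Id\|_\HS^2\le d'$. So the spectral projection $\Pi_1$ of $Y$ for $[1/2,\infty)$ has corank at most $4d'$. Similarly, the spectral projection $\Pi_2$ of $X_A$ for $[0,4]$ has corank at most $d'$. Put
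\[
\xi_j=\Sigma_Q^{-1/2}(w_j-\bar w_A),\qquad\chi_j=Y^{-1}\Pi_1\Pi_2\,\xi_j .
\]
Since $\E_A\xi\xi^T\preceq X_A$, we have $\E_A\chi\chi^T\preceq16\Id$. Also
\[
\Pi_E(u_j-R\chi_j-\rho\bar w_A)=\rho\,\Sigma_Q^{1/2}(\Id-\Pi_1\Pi_2)\xi_j .
\]
Let $E'$ be the range of $\Sigma_Q^{1/2}(\Id-\Pi_1\Pi_2)$, which has dimension at most $5d'$. With $\eta=\rho/\sqrt d$, define
\[
u_j'=(u_j-R\chi_j-\rho\bar w_A,\ \eta\chi_j),\qquad\hat v_t=R^Tv_t/\eta .
\]
With $v_t'$ as in (ii), $\ip{v_t'}{u_j'}=\ip{v_t}{u_j}-\rho\ip{v_t}{\bar w_A}$. So $M$ is unchanged once $\beta_t$ is adjusted. The formula for $\hat v_t$ in (ii) follows from $\E_A\zeta=0$.

Finally, $\E_A(\|R\chi\|^2+\eta^2\|\chi\|^2)\le80\rho^2$. Let $J'$ be the set of $t\in A$ with $\|R\chi_t\|^2+\eta^2\|\chi_t\|^2\le320\rho^2$ and $\E_{j\in A}|M_{tj}|\le16\mu'$. By Markov's inequality it contains at least half of $A$. On $J'$ the diameter is at most $(1+2\sqrt{320})\rho\le37\rho$.
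\end{proof}

To keep the new coordinates from contributing, we will use a square function inequality that needs only one linear constraint per step. Here $\|\cdot\|_p$ is the $L^p$ norm.

\begin{lem}\label{lem:square}
Let $p\ge4$ be even, and let $g_1,\dots,g_r$ be functions on a finite probability space. Put $f_l=\sum_{i\le l}g_i$, $V_l=\sum_{i\le l}g_i^2$ and $\Psi_l=pf_l^{p-1}-2p^2(p-2)V_lf_l^{p-3}$. If $\E[\Psi_lg_{l+1}]=0$ for all $l<r$, then $\|f_r\|_p\le2(p+1)\|V_r^{1/2}\|_p$.
\end{lem}

\begin{proof}
Write $f=f_l$, $g=g_{l+1}$ and $f'=f+g$. Both $|f|$ and $|f'|$ are at most $\max\{(1+1/p)|f'|,(p+1)|g|\}$. So Taylor's formula gives
\[
f'^p\le f^p+pf^{p-1}g+2p^2f'^{p-2}g^2+(p+1)^pg^p .
\]
By convexity, $f'^{p-2}\ge f^{p-2}+(p-2)f^{p-3}g$. Hence $W_l=f_l^p-2p^2f_l^{p-2}V_l$ satisfies $W_{l+1}-W_l\le\Psi_lg+(p+1)^pg^p$. Take expectations, sum over $l$, and use $\sum_ig_i^p\le V_r^{p/2}$ and H\"older's inequality. With $x=\|f_r\|_p$ and $y=\|V_r^{1/2}\|_p$, we get $x^p\le2p^2x^{p-2}y^2+(p+1)^py^p$. This fails if $x>2(p+1)y$.
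\end{proof}

\subsection{The player's strategy}

\begin{proof}[Proof of Lemma~\ref{lem:player}]
We use induction on $s$. Let the opponent's first choice be $E^\perp$, and let $d=\dim E\le\omega^aD_s$.

Suppose $s=0$. The points $\Pi_Eu_j$ can be partitioned into $q^{O(d)}$ cells of diameter $\rho q^{-a}/4$. If $C\ge a+1$, some cell contains a set $A$ of at least $e^q$ indices. Pairs $(t,j)$ with $t=j$, or with $t$ first or last in $A$, contribute $o(\mu)$ to $\av(A)$. So some other pair has $|M_{tj}|\ge3\mu/4$. Adding an index on the other side of $t$, and renaming, we get $i<t<j$ in $A$ with
\[
\ip{v_t}{u_j-u_i}=M_{tj}-M_{ti}\ge3\mu/4 .
\]
The move $\Pi_{E^\perp}(u_j-u_i)$ has norm at most $\rho$, and the projection loses at most $\mu/4$.

Now let $s\ge1$. Put $r=r_s$, $\ell=r_s/r_{s-1}$, $a'=a+s+5$, $C'=C(s-1,a')$ and
\[
N=\lceil\exp(\omega^{C'}q^5r_{s-1})\rceil,\qquad b=\omega^{C'+1}q^5r .
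\]
All sets used below have cost at most $2\omega^{3a}b$ in $I$. If $C\ge C'+3a+2$, they all have at least $N\ge e^q$ elements.

\medskip\noindent\emph{Step 1: fixing the size of $M$.} We claim that, after replacing $I$ by a subset and increasing $b$ and $\mu$, the following hold.
\begin{enumerate}
\item[(a)] Every subset of $I$ of cost at most $\omega^3b$ has $\av\ge\mu$.
\item[(b)] Every such subset has in turn a subset of cost at most $b$ on which $\av\le q\mu$.
\end{enumerate}
Let $I_0=I$ and $b_i=\omega^{3(a-i)}b$. Property (a) holds for $(I_0,b_1,\mu)$. Suppose (a) holds for $(I_i,b_{i+1},q^i\mu)$ and (b) fails. Then there is $I_{i+1}\subset I_i$, of cost at most $b_i$, all of whose subsets of cost at most $b_{i+1}$ have $\av>q^{i+1}\mu$. This gives (a) for the next triple. Since $\av\le q^a\mu$ always, the process stops at some $i<a$, and the claim follows. Increasing $\mu$ preserves the upper bounds in the definition of the type, and strengthens the conclusion.

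\medskip\noindent\emph{Step 2: eliminating $E$.} By \eqref{scales}, $d\le\omega^aq^{-3}r^2$. Apply Lemma~\ref{lem:stage} with $\mu'=q\mu$, then apply it to the new configuration and $E'$, and so on until the subspace is zero. This takes $h=O(\sqrt{\log q})$ stages. Their total cost is at most $41h\omega^2b\le(\omega^3-1)b$, so (b) supplies the hypothesis at each stage.

We obtain a configuration $(u^*,v^*,\beta^*)$ on a set $J$, with the same entries $M_{tj}$, in a space
\[
H^*=E^\perp\oplus H_1\oplus\dots\oplus H_h,\qquad v_t^*=(\Pi_{E^\perp}v_t,\hat v_t^1,\dots,\hat v_t^h).
\]
Its diameter is at most $\rho^*=37^h\rho=\omega^{O(1)}\rho$. By (ii) and (iii) of Lemma~\ref{lem:stage}, each stage multiplies the bound on $\|v_t\|$ by at most $1+\sqrt d\,e^{-\omega/2}$ and adds at most $q^a\mu\sqrt d/\rho$. So at all stages it is at most $q^{a+s+4}\mu/\rho$.

\medskip\noindent\emph{Step 3: a stronger opponent.} We will play the $\ell$ games of level $s-1$ in $H^*$. For each move $c=(c^0,c^1,\dots,c^h)$ there, the real move is $c^0$. The opponent in $H^*$ imposes the real opponent's restrictions on $c^0$, and two more on each $c^i$, $i\ge1$.

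First, at the start of each game of level $s'<s$, it requires $c^i$ to be orthogonal to the $i$th components of the moves already made in the enclosing game of level $s'+1$. This is at most $r_{s'+1}\le D_{s'}$ constraints. As a result, the $i$th components $c_1^i,\dots,c_r^i$ of all the moves are pairwise orthogonal.

Second, let $A$ and $\zeta$ come from stage $i$, and consider the functions $g_l(j)=\ip{c_l^i}{\zeta_j}$ on $A$. Let $p$ be the least even integer exceeding $\log q$. At level 0, the opponent imposes the condition $\E_A[\Psi_lg_{l+1}]=0$ of Lemma~\ref{lem:square}. This is one linear constraint on the next move.

Since $\omega^a+2h\le\omega^{a'}$, this opponent has strength $a'$.

\medskip\noindent\emph{Step 4: the moves.} We maintain the set $J$ and a ball containing $\{u_j^*:j\in J\}$, initially of radius $\rho^*$. In each round, cut $J$ into $N$ consecutive groups of $\lfloor\#J/N\rfloor$ elements, and discard the remainder. There are two cases.

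Suppose that the mean of $u^*$ over some group is farther than $\rho^*/\sqrt\ell$ from the center of the ball. If the radius is $\varrho$, the variance of $u^*$ on this group is at most $\varrho^2-\rho^{*2}/\ell$. By Markov's inequality, a fraction at least $1/(2\ell)$ of the group lies in the ball of squared radius $\varrho^2-\rho^{*2}/(2\ell)$ about its mean. We keep this part and this ball. There are at most $2\ell$ such rounds.

Otherwise, average $u^*$, $v^*$ and $\beta^*$ over each group. This gives a configuration indexed by the groups, of diameter at most $2\rho^*/\sqrt\ell$, whose matrix consists of the block averages of $M$. The sign of $M$ is constant on each off-diagonal block. So for any family of at least $e^q$ groups, $\av$ is at least its value on their union minus $q^ae^{-q}\mu$. By (a), this is at least $\mu/2$. The averaged configuration thus has type $(2\rho^*/\sqrt\ell,\mu/2,a')$, and we use it to play the next game of level $s-1$. By induction, the moves have norm at most
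\[
\sigma:=2\omega^{C'}\rho^*/\sqrt r=\omega^{O(1)}\rho/\sqrt r,
\]
and their sum $z'$ is such that $\ip{v_t^*}{z'}$ has mean at least $\gamma:=8^{1-s}r_{s-1}\mu/4$ over some group. As $\ip{v_t^*}{z'}\le q^{O(1)}\gamma$ for all $t$, a fraction $q^{-O(1)}$ of this group has $\ip{v_t^*}{z'}\ge\gamma/2$. We keep this part.

After at most $3\ell$ rounds, all $\ell$ games have been played. The rounds cost at most $3\ell(\log2N+O(\log q))\le b$ in total, which justifies the use of (a). Let $z^*=(z^0,z^1,\dots,z^h)$ be the sum of all the moves, and let $t$ be any index that remains. Then
\begin{equation}\label{gain}
\ip{v_t}{z^0}+\sum_{i=1}^h\ip{\hat v_t^i}{z^i}=\ip{v_t^*}{z^*}\ge\ell\gamma/2=8^{-s}r\mu .
\end{equation}

\medskip\noindent\emph{Step 5: the new coordinates are negligible.} Fix a stage $i$, and use the notation of Step 3 and Lemma~\ref{lem:square}. By orthogonality, $V_r\le\sigma^2\|\Pi\zeta\|^2$, where $\Pi$ projects onto the span of $c^i_1,\dots,c^i_r$. By Lemma~\ref{lem:stage}(iii) and Lemma~\ref{lem:square}, the function $f_r=\ip{z^i}\zeta$ satisfies
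\[
\|f_r\|_p=O(p^{3/2}\sigma\sqrt r)\le\omega^{O(1)}\rho .
\]
By H\"older's inequality and Lemma~\ref{lem:stage}(ii),
\[
\big|\E_{j\in A}[M_{tj}f_r(j)]\big|\le(16q\mu)^{1-1/p}(q^a\mu)^{1/p}\|f_r\|_p\le16e^aq\mu\|f_r\|_p .
\]
At each stage the dimension is at most $d$ and the diameter bound is at least $\rho$. The formula for $\hat v_t^i$ therefore gives
\[
|\ip{\hat v_t^i}{z^i}|\le\omega^{O(1)}q\sqrt d\,\mu+e^{-\omega/2}q^{O(1)}\mu\le\omega^{O(1)}q^{-1/2}r\mu .
\]
The sum over $i$ in \eqref{gain} is thus $o(r\mu)$, and $\ip{v_t}{z^0}\ge\frac128^{-s}r\mu$. The real moves have sum $z^0$ and norm at most $\sigma$. Taking $C$ large enough completes the induction.
\end{proof}

In the minimax sense, Proposition~\ref{prp:fixed} and Theorem~\ref{thm:fixed} say the following.
\begin{quote}
\it With a fixed design, a vector with at most one sign change can be detected if $(m/n)|\bx|^2$ and $m$ are at least $C\log^3n$, and cannot if $(m/n)|\bx|^2\le(\log n)^{3-\eps}$ for some fixed $\eps>0$.
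\end{quote}

\section{Discussion}\label{sec:discussion}

The $\ell_1$ threshold for non-negative vectors survives one sign change at the price of a factor of order $\log^2n$. If the design must also be fixed, the price is $(\log n)^{3+o(1)}$. The same holds for any bounded number $k\ge1$ of sign changes, since $\cX_1(\nu)\subset\cX_k(\nu)$.

\subsection{Constraining only the energy}

As in \cite{AC}, one may allow any number of measurements subject to $\sum_i\|\ba_i\|^2\le m$. Both lower bounds use only this constraint. In this setting the condition on $m$ in Proposition~\ref{prp:fixed} can be dropped, and the design can be made explicit. Measure once with each of the vectors $\sqrt{m/(n'\Lambda)}\,\psi_\alpha$, and scan with $\bw_\sigma=c$ from \eqref{coef}. For a pattern that agrees with $\bx$, the normalized statistic has mean at least $\theta/(2\sqrt k\Lambda)$.

\subsection{Randomness and adaptivity}

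Either resource alone is enough to reach $\log^2n$. The design of Proposition~\ref{prp:random} is not adaptive. Conversely, a deterministic adaptive scheme can spend one measurement on $\ba_1=0$ and use the noise it observes as a random seed. The gap in Theorem~\ref{thm:fixed} appears when both are missing, as with a sensor whose measurement vectors are built in.

\subsection{Possible improvements}

We have determined the exponent of $\log n$ for fixed designs, but not the exact order. The proof loses a fixed power of $q=(\log n)^{1/(S+10)}$, and we do not know whether the factor $(\log n)^{\eps}$ in Theorem~\ref{thm:fixed} can be replaced by a constant. We have also not determined the fixed-design threshold when $k$ grows with $n$. Proposition~\ref{prp:fixed} is not sharp for all $k$: when $k=n$ it asks for $\theta^2$ of order $n^2$, whereas under the energy constraint a chi-squared test on the individual coordinates succeeds once $\theta^2\gg n^{3/2}$.

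\end{document}
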